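# Archimedean Cumulative Distribution Networks and Log-concave Frailties: A Dichotomy for Inference on Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative distribution network (CDN) writes a joint cumulative distribution function as a product of local ones, so that inference amounts to differentiating a product. We classify the complexity of approximate inference on arbitrary graphs for continuous CDNs built from Archimedean copulas with completely monotone generators. Such a generator is the Laplace transform of a positive random variable, its *frailty*.

If the frailties are log-concave, a simple Gibbs sampler on $n$ variables has spectral gap at least $1/(en^2\log n)$, for every graph and all data. This bound is optimal up to the logarithm. Given the local derivatives, it yields a randomized polynomial-time approximation scheme for every mixed derivative. For every other frailty, the sampler can be exponentially slow, and approximating the density at worst-case data within a factor $e^{cn}$ is NP-hard, even on graphs of bounded degree.

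Thus products of multivariate sigmoids are tractable. Products of Clayton copulas are tractable for $0<\theta\le1$ and hard for $\theta>1$. Products of Gumbel copulas are hard at every nonzero strength of dependence. The same threshold occurs for the probability of a document in latent Dirichlet allocation, at symmetric Dirichlet parameter one.

**Keywords:** graphical models, cumulative distribution function, Archimedean copula, Gibbs sampling, computational complexity

## 1. Introduction

A graphical model is useful to the extent that probabilities can be computed from it. The *cumulative distribution network* (CDN) of Huang and Frey (2011) factors the joint cumulative distribution function (CDF) instead of the density. Marginalization is then trivial and there is no normalizing constant. The cost moves to the mixed derivatives, which are needed for every likelihood and for conditioning on observed values.

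Huang and Frey compute these derivatives with the derivative-sum-product (DSP) algorithm, and they leave two problems open. DSP requires a tree, and its cost is exponential in the number of arguments of each function. Junction trees extend it to graphs with cycles, at a cost exponential in the treewidth (Huang, Jojic and Meek, 2010). Silva (2015) proposed a Gibbs sampler that runs on any graph and applied it to products of Clayton copulas, while warning that it may mix poorly. Similar derivatives are the main obstacle to likelihood inference for multivariate extremes (Castruccio, Huser and Genton, 2016). This raises the question of which CDN functions allow efficient inference on every graph.

We answer this question for Archimedean copulas that are valid in every dimension. The class is infinite-dimensional. It contains the Clayton copulas and two of the three introductory examples of Huang and Frey, namely Gumbel copulas and multivariate sigmoids. Each member is specified by the law of a positive random variable called its frailty. We show that *approximate inference is tractable if the frailty is log-concave, and NP-hard in the worst case otherwise*. No regularity of the frailty is assumed and no boundary case is left out. On the tractable side, Silva's sampler does the job, however many arguments the functions have.

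The closest earlier work that we know of concerns latent Dirichlet allocation, which corresponds to gamma frailties. Sontag and Roy (2011) observed that for Dirichlet parameters of at least one, the posterior over topic proportions is log-concave, so continuous sampling methods apply. They also proved that sampling is NP-hard when the parameter is extremely small as a function of the input size. Maennel (2020) proved that exact evaluation is #P-hard. Our hardness theorem covers the approximation of document probabilities at every fixed parameter below one. Our algorithmic theorem concerns the discrete sampler, gives a bound that does not depend on the data, and never evaluates the frailty density.

We first define the models and state the dichotomy. We then prove its two halves in turn, and apply them to extreme-value distributions, topic models and queueing networks.

### 1.1 Notation

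A bipartite graph $\mathcal G=(V,S,E)$ has variable nodes $\alpha\in V$ and function nodes $s\in S$, with neighbor sets $\mathcal N(\alpha)$ and $\mathcal N(s)$. No node is isolated. For $B\subseteq V$, the operator $\partial_{\mathbf x_B}$ differentiates once in each $x_\alpha$ with $\alpha\in B$. Logarithms are natural.

Let $\sigma,\sigma'$ be consecutive states of a stationary reversible Markov chain. Its *spectral gap* is the largest $\gamma$ such that, for all $f$,
$$\gamma\operatorname{Var}f\le\tfrac12\,\mathbb E\big(f(\sigma)-f(\sigma')\big)^2 .$$
A *fully polynomial randomized approximation scheme* (FPRAS) attains relative error $\eta$ with probability at least $3/4$, in time polynomial in the input size and $1/\eta$.

We use two standard facts. Integrating out some arguments of a log-concave function leaves a log-concave function (Prékopa, 1973). A weak limit of probability laws on $\mathbb R$ with log-concave densities is a point mass or has a log-concave density (Borell, 1974).

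### 1.2 Archimedean Copulas and Frailties

**Definition 1** *A* frailty *is a probability law $\nu$ on $(0,\infty)$. Its* generator *is $\psi(b)=\int e^{-bw}\,\nu(dw)$. The frailty is* log-concave *if it is a point mass or has a log-concave density.*

The associated Archimedean copula is $\psi(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_k))$. The generators of Definition 1 are completely monotone, and they give exactly the Archimedean copulas that are valid for every $k$ (Kimberling, 1974; Marshall and Olkin, 1988).

Our algorithm uses log-concavity only through the following classical inequality (Karlin, Proschan and Barlow, 1961).

**Lemma 2** *Let $\nu$ be log-concave, let $b>0$, and put $M(k)=\int w^ke^{-bw}\,\nu(dw)=|\psi^{(k)}(b)|$. Then*
$$1\le\frac{M(k)M(k-2)}{M(k-1)^2}\le\frac{k}{k-1}\qquad(k\ge2).\tag{1}$$

**Proof** The left inequality is Cauchy–Schwarz. For a point mass the ratio is $1$. Otherwise let $f_0(w)$ be $e^{-bw}$ times the density of $\nu$, extended by zero to $\mathbb R$, and let $f_{j+1}(y)=\int_y^\infty f_j$. Each $f_j$ is log-concave by Prékopa's theorem, and $f_{j+1}(0)=M(j)/j!$. Since $f_{k+1}'=-f_k$ and $f_{k+1}''=f_{k-1}$, log-concavity of $f_{k+1}$ gives $f_{k+1}(0)f_{k-1}(0)\le f_k(0)^2$. This is the right inequality. ■

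Klartag and Lehec (2019) proved the converse: if (1) holds for all $b>0$, then $\nu$ is log-concave. We will not need this, but it shows that our criterion can be read from the generator alone.

## 2. Archimedean Cumulative Distribution Networks

**Definition 3** *An* Archimedean CDN *on $\mathcal G$ has a frailty $\nu_s$ with generator $\psi_s$ at each function node, and a differentiable univariate CDF $H_{s\alpha}$ on each edge. Its joint CDF is*
$$F(\mathbf x)=\prod_{s\in S}\psi_s\Big(\sum_{\alpha\in\mathcal N(s)}t_{s\alpha}(x_\alpha)\Big),\qquad t_{s\alpha}=\psi_s^{-1}\circ H_{s\alpha}.$$
*It is a* uniform copula network *for $\nu$ if every $\nu_s$ equals $\nu$ and $H_{s\alpha}(u)=u^{1/|\mathcal N(\alpha)|}$ on $(0,1)$.*

A uniform copula network is determined by $\nu$ and its graph. It is the product copula of Liebscher (2008), with the exponents used in the experiments of Silva (2015).

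Fix data $\mathbf x$ at which every $H_{s\alpha}(x_\alpha)$ lies in $(0,1)$, and define
$$a_{s\alpha}=-t'_{s\alpha}(x_\alpha)\ge0,\qquad b_s=\sum_{\alpha\in\mathcal N(s)}t_{s\alpha}(x_\alpha)>0,\qquad M_s(k)=|\psi_s^{(k)}(b_s)|.$$
Set $a_{s\alpha}=0$ for non-neighbors. We call the numbers $a_{s\alpha}$ and $M_s(k)$, for $0\le k\le|\mathcal N(s)|$, the *local derivatives*. They are the input to our algorithm.

An *assignment* is a map $\sigma:B\to S$. Let $n_s=n_s(\sigma)$ count the variables that it sends to $s$.

**Lemma 4** *Let $W_s\sim\nu_s$ be independent. For every $B\subseteq V$,*
$$\partial_{\mathbf x_B}F(\mathbf x)=\mathbb E\Big[e^{-\sum_sb_sW_s}\prod_{\alpha\in B}\sum_sa_{s\alpha}W_s\Big]=\sum_{\sigma}\prod_{\alpha\in B}a_{\sigma_\alpha\alpha}\prod_{s\in S}M_s(n_s).\tag{2}$$

**Proof** We have $F(\mathbf x)=\mathbb E\prod_\alpha\exp\big(-\sum_{s\in\mathcal N(\alpha)}W_st_{s\alpha}(x_\alpha)\big)$. Since every $b_s$ is positive, we may differentiate under the expectation, which gives the first equality. Expanding the product over $B$ gives the second. ■

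Marginalizing a variable deletes it, together with any function left without arguments. Hence all the queries $P(\mathbf x_A\mid\mathbf x_B)$, $F(\mathbf x_A\mid\mathbf x_B)$ and $P(\mathbf x_A\mid\mathbf X_B\le\mathbf x_B)$ are ratios of quantities of the form (2).

Write $n=|B|$. We assume that each $\alpha\in B$ has some $a_{s\alpha}>0$, since otherwise (2) is zero. Let $\pi$ be the law on assignments proportional to the summands in (2). Its support is the product set $\prod_\alpha\{s:a_{s\alpha}>0\}$.

One step of the *Gibbs sampler* chooses $\alpha\in B$ uniformly, removes it, and reassigns it to $s$ with probability proportional to
$$a_{s\alpha}\,\frac{M_s(k_s+1)}{M_s(k_s)},$$
where $k_s$ counts the other variables at $s$. This is the discrete latent variable sampler of Silva (2015), with random scan. A step takes $O(|\mathcal N(\alpha)|)$ arithmetic operations.

### 2.1 The Dichotomy

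**Theorem 5 (Dichotomy for Archimedean CDNs)**

*(a) Suppose that every frailty of an Archimedean CDN is log-concave. Then for every graph, all data and every $B$ with $n\ge2$, the Gibbs sampler has spectral gap at least $1/(en^2\log n)$. Given the local derivatives, there is an FPRAS for $\partial_{\mathbf x_B}F(\mathbf x)$.*

*(b) Suppose that $\nu$ is not log-concave. Consider uniform copula networks for $\nu$ in which each variable has at most two neighbors, and take $B=V$. There are constants $c>0$ and $\Delta$, depending only on $\nu$, such that:*

- *for infinitely many $n$, some network and data give a spectral gap of at most $e^{-cn}$;*
- *approximating the density within a factor $e^{cn}$ is NP-hard, even when each function has at most $\Delta$ arguments and the data take at most four fixed rational values.*

Part (a) is proved in Section 3 and part (b) in Section 4. Part (b) rules out an FPRAS unless $\mathrm{NP}=\mathrm{RP}$.

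**Example 1 (Products of sigmoids)** *The sigmoid $1/(1+\sum_\alpha e^{-w_\alpha x_\alpha})$, with all $w_\alpha>0$, has generator $1/(1+b)$ and an exponential frailty. Products of sigmoids are therefore tractable on every graph, with any number of arguments per function.*

**Example 2 (Products of Clayton copulas)** *For $\theta>0$, the generator $(1+b)^{-1/\theta}$ has a gamma frailty of shape $1/\theta$. Part (a) applies when $\theta\le1$, and part (b) applies when $\theta>1$. The sigmoid lies exactly at the threshold.*

**Example 3 (Other standard copulas)** *For $0<\theta<1$, the Gumbel generator $\exp(-b^\theta)$ has a frailty of infinite mean. The Frank, Joe and Ali–Mikhail–Haq copulas with positive dependence, in their usual parameter ranges, have nondegenerate integer-valued frailties (Hofert, 2008). None of these frailties is log-concave. All four families are therefore hard, however close their fixed parameter is to independence.*

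## 3. Inference with Log-concave Frailties

This section applies to any sum of the form on the right of (2) with positive sequences $M_s$. Define
$$\varepsilon_s(k)=\frac{M_s(k)M_s(k-2)}{M_s(k-1)^2}-1\quad(k\ge2),\qquad\varepsilon_s(1)=0.$$
This measures how strongly two variables attract each other at a node that holds $k$ variables in all. By Lemma 2, log-concave frailties satisfy
$$0\le(k-1)\,\varepsilon_s(k)\le1\qquad(s\in S,\ 2\le k\le n).\tag{3}$$

Let $D_\alpha f=f-\mathbb E_\pi[f\mid\sigma_{B\setminus\alpha}]$ and $\mathcal L=\sum_\alpha D_\alpha$. Each $D_\alpha$ is an orthogonal projection in $L^2(\pi)$. The transition operator of the sampler is $I-\mathcal L/n$, which is positive semidefinite.

We bound the gap by comparing $\mathcal L^2$ with $\mathcal L$, in the manner of Knabe (1988) and Boudou, Caputo, Dai Pra and Posta (2006).

### 3.1 An Inequality for Two Variables

A variable may interact with all $n-1$ others, so worst-case bounds on pairwise influences are too crude. The next lemma charges a pair only in those states where both variables occupy the same node.

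**Lemma 6** *Suppose that all $\varepsilon_s(k)\ge0$. For $\alpha\ne\beta$, put $\chi(\sigma)=\mathbf 1[\sigma_\alpha=\sigma_\beta]\,\varepsilon_{\sigma_\alpha}(n_{\sigma_\alpha})$. Then for every $f$,*
$$\mathbb E_\pi[D_\alpha f\,D_\beta f]\ge-\tfrac12\,\mathbb E_\pi\Big[\chi\,\big((D_\alpha f)^2+(D_\beta f)^2\big)\Big].$$

**Proof** Condition on all other variables. Let $k_s$ be their counts, and let $\mathbb E'$ denote the conditional expectation. Let $p$ and $q$ be the probability vectors with
$$p_s\propto a_{s\alpha}\frac{M_s(k_s+1)}{M_s(k_s)},\qquad q_s\propto a_{s\beta}\frac{M_s(k_s+1)}{M_s(k_s)}.$$
The conditional law of $(\sigma_\alpha,\sigma_\beta)$ is $C(1+\chi)\,p\otimes q$ for a constant $C>0$.

We work in $L^2(p\otimes q)$. Let $\Pi_1$ and $\Pi_2$ subtract the mean over the first and the second coordinate respectively. They are commuting orthogonal projections, so $\Pi=\Pi_1\Pi_2$ is also an orthogonal projection.

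Write $f_\alpha=D_\alpha f$ and $f_\beta=D_\beta f$, and set $g_\alpha=(1+\chi)f_\alpha$ and $g_\beta=(1+\chi)f_\beta$. Under the conditional law, $f_\alpha$ has mean zero given $\sigma_\beta$. Hence $\Pi_1g_\alpha=g_\alpha$, and likewise $\Pi_2g_\beta=g_\beta$. It follows that
$$\langle g_\alpha,g_\beta\rangle=\langle\Pi g_\alpha,\Pi g_\beta\rangle\ge-\tfrac14\|\Pi(g_\alpha-g_\beta)\|^2.$$
The difference $f_\alpha-f_\beta$ is a function of $\sigma_\alpha$ minus a function of $\sigma_\beta$, so $\Pi$ annihilates it. Therefore
$$\|\Pi(g_\alpha-g_\beta)\|=\|\Pi(\chi(f_\alpha-f_\beta))\|\le\|\chi(f_\alpha-f_\beta)\|.$$
Combining these bounds and multiplying by $C$ gives
$$\mathbb E'[(1+\chi)f_\alpha f_\beta]\ge-\tfrac14\,\mathbb E'\Big[\frac{\chi^2}{1+\chi}(f_\alpha-f_\beta)^2\Big]\ge-\tfrac12\,\mathbb E'\big[\chi(f_\alpha-f_\beta)^2\big].$$
Subtract $\mathbb E'[\chi f_\alpha f_\beta]$ from both sides, and average over the other variables. ■

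### 3.2 The Spectral Gap

It is convenient to normalize the weights. Put
$$A_\alpha=\sum_sa_{s\alpha}\frac{M_s(1)}{M_s(0)},\qquad\bar a_{s\alpha}=\frac{a_{s\alpha}M_s(1)}{A_\alpha M_s(0)},\qquad\bar M_s(k)=\frac{M_s(k)M_s(0)^{k-1}}{M_s(1)^k}.$$
Replacing $(a,M)$ by $(\bar a,\bar M)$ changes neither $\pi$ nor $\varepsilon_s$. We have $\sum_s\bar a_{s\alpha}=1$ and $\bar M_s(0)=\bar M_s(1)=1$. Under (3),
$$1\le\frac{\bar M_s(k+1)}{\bar M_s(k)}=\prod_{j=2}^{k+1}\big(1+\varepsilon_s(j)\big)\le k+1\qquad(0\le k<n).\tag{4}$$
Thus $\pi\propto\pi^0R$, where
$$\pi^0(\sigma)=\prod_\alpha\bar a_{\sigma_\alpha\alpha},\qquad R(\sigma)=\prod_s\bar M_s(n_s)\in[1,n!].$$

**Theorem 7 (Spectral gap)** *Let $n\ge2$ and assume (3). Then the Gibbs sampler has gap at least $1/(en^2\log n)$. If the upper bound in (3) holds with $1-\kappa$ in place of $1$, where $\kappa>0$, then the gap is also at least $\kappa/n$.*

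**Proof** We prove the second statement first. Sum Lemma 6 over ordered pairs. The variable $\alpha$ shares its node with exactly $n_{\sigma_\alpha}-1$ others, so
$$\mathbb E_\pi(\mathcal Lf)^2\ge\sum_\alpha\mathbb E_\pi\Big[\big(1-(n_{\sigma_\alpha}-1)\,\varepsilon_{\sigma_\alpha}(n_{\sigma_\alpha})\big)(D_\alpha f)^2\Big]\ge\kappa\,\mathbb E_\pi[f\,\mathcal Lf].$$
Every nonzero eigenvalue of $\mathcal L$ is therefore at least $\kappa$. Its kernel consists of the constants, because the support of $\pi$ is a product set. Hence
$$\kappa\operatorname{Var}_\pi f\le\sum_\alpha\mathbb E_\pi(D_\alpha f)^2,\tag{5}$$
which gives the gap $\kappa/n$.

For the first statement, take $\kappa=1/(n\log n)<1$ and let $\pi'\propto\pi^0R^{1-\kappa}$. This is the law obtained from the sequences $\bar M_s^{1-\kappa}$. For $\varepsilon\ge0$ we have
$$0\le(1+\varepsilon)^{1-\kappa}-1\le(1-\kappa)\varepsilon,$$
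so (5) holds for $\pi'$ with its own conditional expectations.

We transfer it to $\pi$ by the perturbation argument of Holley and Stroock (1987). The ratio $\pi/\pi'$ is proportional to $R^\kappa\in[1,e]$, so $C\pi'\le\pi\le eC\pi'$ for some $C$. A variance is the minimum of $\mathbb E(f-g)^2$ over constants $g$. Each term on the right of (5) is the same minimum over functions $g$ of $\sigma_{B\setminus\alpha}$. Passing from $\pi'$ to $\pi$ therefore multiplies the left side by at most $eC$ and the right side by at least $C$. So (5) holds for $\pi$ with $\kappa/e$ in place of $\kappa$. ■

**Example 4 (The bound is nearly sharp)** *Let two identical sigmoids share all $n$ variables. Then $\pi(\sigma)\propto n_1!\,(n-n_1)!$, so $n_1$ is uniform on $\{0,\dots,n\}$ and has variance $n(n+2)/12$. Since $\mathbb E(D_\alpha n_1)^2\le1/4$ for every $\alpha$, the gap is at most $3/n^2$.*

### 3.3 An Approximation Scheme for Mixed Derivatives

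We pass from sampling to summation by a telescoping product, as in Jerrum, Valiant and Vazirani (1986). Number the variables of $B$ as $1,\dots,n$. Let $Z_j$ be the sum in (2) over assignments of the first $j$ variables, with weights $(\bar a,\bar M)$. Let $\pi_j$ be the corresponding law. Then $Z_0=1$, and the sum in (2) equals
$$Z_n\prod_sM_s(0)\prod_\alpha A_\alpha .$$
Summing over the position of variable $j+1$ gives
$$\frac{Z_{j+1}}{Z_j}=\mathbb E_{\pi_j}Y_j,\qquad Y_j(\sigma)=\sum_s\bar a_{s,j+1}\frac{\bar M_s(n_s+1)}{\bar M_s(n_s)}.$$
This leads to the algorithm in Table 1.

> - **Input:** the local derivatives, a set $B$ of $n\ge2$ variables, and $\eta\in(0,1)$.
> - Set $Q=\lceil16n^2/\eta^2\rceil$ and $T=\big\lceil en^2\log n\,\big(n\log n+\log(8nQ)\big)\big\rceil$.
> - For each $j=0,\dots,n-1$, make $Q$ independent runs of the Gibbs sampler on the first $j$ variables. Start each run from the product law given by $\bar a$, and stop it after $T$ steps. Let $\hat Y_j$ be the average of $Y_j$ over the final states.
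> - **Output:** $\prod_sM_s(0)\prod_\alpha A_\alpha\prod_j\hat Y_j$.

Table 1: Estimating a mixed derivative of an Archimedean CDN.

**Theorem 8 (Approximate differentiation)** *Under (3), the algorithm in Table 1 estimates the sum in (2) within relative error $\eta$, with probability at least $3/4$. It uses $O(n^6\eta^{-2}\log^2(n/\eta))$ Gibbs steps.*

**Proof** Suppose first that the samples are exact. By (4), $1\le Y_j\le n$, so $\mathbb EY_j^2\le n(\mathbb EY_j)^2$. The output is unbiased, and its relative variance is at most
$$(1+n/Q)^n-1\le e^{\eta^2/16}-1\le\eta^2/8.$$
By Chebyshev's inequality, it fails with probability at most $1/8$.

For $j\le1$ the initial law is exact. For $j\ge2$ its density with respect to $\pi_j$ is at most $n!$. By Theorem 7, the total variation distance after $T$ steps is at most
$$\sqrt{n!}\,\exp\Big(-\frac{T}{en^2\log n}\Big)\le\frac1{8nQ}.$$
All $nQ$ samples can therefore be coupled with exact ones, except with probability $1/8$. ■

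Exact arithmetic is not needed. A small relative error $\delta$ in the inputs changes the sampling probabilities and each $Y_j$ by a relative amount $O(\delta)$. It changes the prefactor by a relative amount $O((n+|S|)\delta)$. Inverse-polynomial $\delta$ is thus enough, after adjusting constants. Together with Lemma 2, this proves Theorem 5(a).

### 3.4 Discussion

The number of Gibbs steps does not depend on the treewidth, the number of functions or the data. Condition (3) can also be checked from the local derivatives. Only $k\le|\mathcal N(s)|$ matters, since larger counts never occur. The condition can therefore certify a particular computation even when the frailties are not log-concave.

## 4. Hardness for All Other Frailties

Fix a frailty $\nu$ that is not log-concave, and let $\Omega$ be its support in $(0,\infty)$. The set $\Omega$ is closed in $(0,\infty)$ and has at least two points.

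In a uniform copula network with data $\mathbf u$, the value $t_{s\alpha}(u_\alpha)$ is the same for all $s\in\mathcal N(\alpha)$. We denote it by $\tau_\alpha$ and call it the *rate* of $\alpha$. Any positive rate can be obtained by choosing $u_\alpha$. Likewise $a_{s\alpha}=a_\alpha>0$ for all $s\in\mathcal N(\alpha)$. Put
$$\ell_\tau(y)=\log(\tau y)-\tau y+1.$$
This function is strictly concave and nonpositive. It vanishes only at $y=1/\tau$, and it tends to $-\infty$ at $0$ and at $\infty$. By Lemma 4, the density is
$$P(\mathbf u)=Z\prod_\alpha\frac{a_\alpha}{e\tau_\alpha},\qquad Z=\mathbb E\exp\sum_\alpha\ell_{\tau_\alpha}\Big(\sum_{s\in\mathcal N(\alpha)}W_s\Big).\tag{6}$$

When two functions share many variables, the sum of their frailties is nearly fixed while the difference remains free. Any failure of log-concavity shows up along this free direction. We amplify it into two phases. We then use the phases to encode a maximum cut, as is done for spin systems (Sly, 2010).

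### 4.1 A Network with Two Phases

Since $\nu$ need not have a density, we first smooth it. Suppose that a function with frailty value $w$ shares $N$ variables of rate $\tau$ with a second function, a *leaf*, that has no other arguments. Integrating out the leaf in (6) leaves the factor
$$g_{N,\tau}(w)=\int e^{N\ell_\tau(w+v)}\,\nu(dv),$$
which is continuous and takes values in $(0,1]$.

**Lemma 9** *If $\Omega$ is an interval, then some $g_{N,\tau}$ is not log-concave on $\Omega$.*

The proof is in the Appendix. For $g=g_{N,\tau_1}$, define on $\Omega^2$ the symmetric function
$$U(w,w')=\log g(w)+\log g(w')+\lambda\big(\ell_{\tau_2}(w)+\ell_{\tau_2}(w')\big)+J\,\ell_{\tau_3}(w+w').$$
For $\lambda>0$ and $J\ge0$, it is continuous and has compact superlevel sets.

**Lemma 10 (Two phases)** *There are positive integers $N,J$ and positive reals $\lambda,\tau_1,\tau_2,\tau_3$ for which $U$ has exactly two maximizers, $z^+=(p,q)$ and $z^-=(q,p)$, with $p\ne q$.*

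**Proof** We first choose $w_0<w_1$ in $\Omega$, with midpoint $m$, as follows.

- If $\Omega$ is not an interval, take the endpoints of a gap, so that $m\notin\Omega$. Take $N=\tau_1=1$.
- If $\Omega$ is an interval, use Lemma 9 to choose $N,\tau_1,w_0,w_1$ with $g(w_0)g(w_1)>g(m)^2$.

Set $\tau_2=1$ and $h=\log g+\lambda\ell_1$, with $\lambda>0$. In the second case, take $\lambda$ small enough that $h(w_0)+h(w_1)>2h(m)$. Set $\tau_3=1/(2m)$, so that $U(w_0,w_1)=h(w_0)+h(w_1)$ for every $J$.

On the diagonal, $U(w,w)=2h(w)+J\ell_{\tau_3}(2w)$. In a small neighborhood of $m$, either $\Omega$ has no points, or $2h(w)$ is below $U(w_0,w_1)$ by a fixed margin. Outside this neighborhood, $h\le0$ and $\ell_{\tau_3}(2w)$ is below a negative constant. So for large $J$,
$$\sup_{w\in\Omega}U(w,w)<\sup_{\Omega^2}U.\tag{7}$$

Now vary $\lambda$ and $\lambda'=\lambda\tau_2$. Up to a constant that does not depend on $(w,w')$,
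$$U=U_0+\lambda\log(ww')-\lambda'(w+w'),$$
where $U_0\le0$ is fixed. With that constant removed, both sides of (7) are finite convex functions of $(\lambda,\lambda')\in(0,\infty)^2$. They are therefore continuous, and differentiable almost everywhere. Move to a nearby point where (7) still holds and the right side is differentiable.

Each maximizer $(w,w')$ supplies the subgradient $(\log(ww'),-(w+w'))$ at this point. So all maximizers have the same product and the same sum, and they agree up to order. By (7), they are off the diagonal. ■

Fix these parameters and write $U^*=\max U$. For a positive integer $L$, the network $\mathcal G_L$ has two function nodes called *hubs*, and the following parts.

- Each hub has $L$ leaves, and shares $N$ variables of rate $\tau_1$ with each of them.
- Each hub has $\lceil\lambda L\rceil$ variables of rate $\tau_2$ that have no other neighbor.
- The two hubs share $JL$ variables of rate $\tau_3$.

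After the leaves are integrated out, the exponent in (6) is $LU(w,w')$ plus a *rounding term* caused by the ceiling. The rounding term is nonpositive. On compact sets it is bounded uniformly in $L$.

### 4.2 Slow Mixing

**Theorem 11** *The Gibbs sampler on $\mathcal G_L$ has spectral gap $e^{-\Omega(L)}$, while $\mathcal G_L$ has $\Theta(L)$ variables.*

**Proof** Consider the joint law of the assignment and the frailties that is proportional to
$$\prod_\alpha a_{\sigma_\alpha\alpha}\prod_sw_s^{n_s}e^{-b_sw_s}\nu(dw_s).$$
Its marginal on assignments is $\pi$. Let $W,W'$ be the frailties of the hubs, and let $K,K'$ be their counts.

Choose disjoint compact neighborhoods $A,A'$ of $p,q$ in $(0,\infty)$, and put $O=(A\times A')\cup(A'\times A)$. There is $\rho>0$ such that $U\le U^*-\rho$ on $\Omega^2\setminus O$. Also $U\ge U^*-\rho/2$ on a compact neighborhood of $z^+$ in $\Omega^2$, which has positive $\nu\otimes\nu$ measure. Hence, for a constant $C_1$,
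$$\mathbb P[(W,W')\notin O]\le C_1e^{-\rho L/2}.\tag{8}$$

Given $\sigma$, the variables $W,W'$ are independent. Their laws are proportional to $w^Ke^{-bw}\nu(dw)$ and $w^{K'}e^{-bw}\nu(dw)$, with the same $b$. Suppose that $|K-K'|\le2$, and let $x,y$ be the conditional probabilities of $A\times A'$ and $A'\times A$. The function $w^{K-K'}$ is bounded above and away from zero on $A\cup A'$, so $1/C_2\le x/y\le C_2$ for a constant $C_2$.

By independence, the conditional probabilities of $A\times A$ and $A'\times A'$ have product $xy$. Therefore
$$1-x-y\ge2\sqrt{xy}\ge\frac{x+y}{\sqrt{C_2}},$$
which gives $1-x-y\ge1/(1+\sqrt{C_2})$. With (8), we obtain $\pi[\,|K-K'|\le2\,]\le C_3e^{-\rho L/2}$.

Take $f=\operatorname{sign}(K-K')$. It has mean zero by symmetry, so its variance tends to one. A Gibbs step can change $f$ only from a state with $|K-K'|\le2$. Thus $\frac12\mathbb E(f(\sigma)-f(\sigma'))^2\le2C_3e^{-\rho L/2}$. ■

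### 4.3 Reduction from Maximum Cut

Let $\operatorname{cut}(\Gamma)$ be the size of a maximum cut of a cubic graph $\Gamma$ with $r$ vertices. There is $c_0>0$ such that estimating $\operatorname{cut}(\Gamma)$ within additive error $c_0r$ is NP-hard (Berman and Karpinski, 1999; Alimonti and Kann, 2000).

**Theorem 12 (Hardness of approximation)** *There are $c>0$ and $\Delta$ such that approximating the density of uniform copula networks for $\nu$ within a factor $e^{cn}$ is NP-hard. This holds with at most two neighbors per variable, at most $\Delta$ arguments per function, and at most four fixed rational data values.*

**Proof** *The network.* Take a copy of $\mathcal G_L$ for each vertex $i$ of $\Gamma$, with hubs $i$ and $i'$. For each edge $\{i,j\}$, let hubs $i,j$ share $\lceil\delta L\rceil$ new variables of rate $\tau_4=1$, and do the same for hubs $i',j'$. The constants $\delta$ and $L$ are chosen below and do not depend on $\Gamma$. The number of arguments per function is then bounded, and $n$ is a fixed multiple of $r$.

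Let $z_i\in\Omega^2$ be the pair of hub frailties at vertex $i$. After the leaves are integrated out, the exponent in (6) is $LH$ plus nonpositive rounding terms, where
$$H=\sum_iU(z_i)+\delta\sum_{\{i,j\}}I(z_i,z_j),\qquad I\big((w,w'),(v,v')\big)=\ell_1(w+v)+\ell_1(w'+v').$$
For two equal phases, $I$ takes the value $I_0=\ell_1(2p)+\ell_1(2q)<0$. For opposite phases it takes the value $I_0+D$, where
$$D=\log\frac{(p+q)^2}{4pq}>0.$$
So the maximum of $H$ over $\{z^+,z^-\}^r$ is
$$H^*=rU^*+\tfrac32\delta I_0r+\delta D\operatorname{cut}(\Gamma).$$

*Upper bound on $Z$.* Put $\zeta=c_0D/16$. Choose disjoint neighborhoods $O^\pm$ of $z^\pm$ in $\Omega^2$, so small that moving both arguments of $I$ from these points to anywhere in their neighborhoods changes $I$ by at most $\zeta$. Outside $O^+\cup O^-$ we have $U\le U^*-\rho$ for some $\rho>0$. Set $\delta=\rho/(3|I_0|)$.

Given any configuration, replace each $z_i\in O^\pm$ by $z^\pm$, and replace every other $z_i$ by $z^+$. At a vertex of the second kind, $U$ rises by at least $\rho$. Its three edges lower $H$ by at most $3\delta|I_0|=\rho$, since $I\le0$ before the replacement and $I\ge I_0$ after it. Every other edge lowers $H$ by at most $\delta\zeta$. Thus $H\le H^*+\frac32\delta\zeta r$ everywhere, and
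$$\log Z\le LH^*+\tfrac32L\delta\zeta r.$$

*Lower bound on $Z$.* Choose compact neighborhoods $Q^\pm\subseteq O^\pm$ of $z^\pm$ on which $U\ge U^*-\delta\zeta$. They have positive $\nu\otimes\nu$ measure. Restrict each $z_i$ to $Q^+$ or $Q^-$ according to a maximum cut. This gives
$$\log Z\ge LH^*-\tfrac52L\delta\zeta r-Cr.$$
Here $C$ accounts for the measures of $Q^\pm$ and the rounding terms, and it does not depend on $L$ or $\Gamma$. Fix $L\ge C/(\delta\zeta)$.

Then $|\log Z-LH^*|\le4L\delta\zeta r$. The logarithm of the prefactor in (6) is a fixed multiple of $r$. So, with $\Lambda=L\delta D$ and some constant $\Lambda_0$,
$$\big|\log P(\mathbf u)-\Lambda_0r-\Lambda\operatorname{cut}(\Gamma)\big|\le\tfrac14c_0\Lambda r.\tag{9}$$

*Rational data.* There are four types of variable, with one data value for each type. Keep the network fixed, write $Y_\alpha=\sum_{s\in\mathcal N(\alpha)}W_s$, and consider
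$$\log\mathbb E\prod_\alpha Y_\alpha e^{-\tau_\alpha Y_\alpha}$$
as a function of the four rates. It is convex by Hölder's inequality.

On a fixed small ball around the chosen rates, its absolute value is $O(n)$ uniformly in $\Gamma$. The upper bound holds because each factor is bounded. For the lower bound, restrict each of the at most $2n$ frailties to a fixed compact set of probability at least $1/2$. By convexity, the function is $O(n)$-Lipschitz on a smaller ball.

Both $\tau_\alpha$ and $a_\alpha$ depend continuously on $u_\alpha$. We can therefore replace the four data values by fixed rationals, while changing $\log P(\mathbf u)$ by at most $\frac14c_0\Lambda r$ for every $\Gamma$.

*Conclusion.* Choose $c>0$ with $cn\le\frac14c_0\Lambda r$. By (9), an estimate of the density within a factor $e^{cn}$ determines $\operatorname{cut}(\Gamma)$ within $\frac34c_0r$. The remaining margin allows $\Lambda_0$ and $\Lambda$ to be replaced by fixed rational approximations. The reduction thus uses only finitely many fixed constants and runs in polynomial time. It needs no computability assumption on $\nu$. ■

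Theorems 11 and 12 complete the proof of Theorem 5.

## 5. Applications to Extremes, Topic Models and Queues

### 5.1 Max-stable Likelihoods

For the Gumbel generator, a uniform copula network has the form
$$F(\mathbf u)=\exp\Bigg(-\sum_{s}\bigg(\sum_{\alpha\in\mathcal N(s)}\Big(\frac{-\log u_\alpha}{|\mathcal N(\alpha)|}\Big)^{1/\theta}\bigg)^{\theta}\Bigg).$$
This is the copula of an asymmetric logistic extreme-value distribution (Tawn, 1990). Theorem 12 gives the following.

**Corollary 13** *For each fixed $\theta\in(0,1)$ there is $c>0$ such that approximating the density of $n$-variate asymmetric logistic copulas with dependence parameter $\theta$, at worst-case data and within a factor $e^{cn}$, is NP-hard.*

### 5.2 Latent Dirichlet Allocation

Suppose that $m$ topics are given, and that topic $s$ assigns probability $a_{s\alpha}$ to the word at position $\alpha$ of a document of length $n\ge2$. With a symmetric Dirichlet parameter $\xi$, the probability of the document (Blei, Ng and Jordan, 2003) is
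$$\frac1{(m\xi)_n}\sum_\sigma\prod_\alpha a_{\sigma_\alpha\alpha}\prod_s(\xi)_{n_s},\qquad(\xi)_k=\xi(\xi+1)\cdots(\xi+k-1).\tag{10}$$
Our sampler is then the collapsed Gibbs sampler for one document with fixed topics.

**Corollary 14** *Fix a rational $\xi>0$. If $\xi\ge1$, then (10) has an FPRAS, and the collapsed Gibbs sampler has gap at least*
$$\max\Big\{\frac1{en^2\log n},\ \frac{\xi-1}{n(n+\xi-2)}\Big\}.$$
*If $\xi<1$, then approximating (10) within a factor $e^{cn}$ is NP-hard for some $c>0$. This holds even when each word of the document has positive probability in at most two topics.*

**Proof** For $M_s(k)=(\xi)_k$ we have $\varepsilon_s(k)=1/(k+\xi-2)$. The first claim follows from Theorems 7 and 8, with $\kappa=(\xi-1)/(n+\xi-2)$.

For $\xi<1$, apply Theorem 12 to the gamma frailty of shape $\xi$. Here $M_s(k)=(\xi)_k(1+b_s)^{-\xi-k}$. Up to explicit factors, the density is therefore the sum in (10), with weight $a_\alpha/(1+b_s)$ on each edge and with a distinct word for each variable.

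These weights take finitely many values, and each function has boundedly many arguments. Scale the weights by a constant so that their sum in each topic is below one. Round them to fixed rationals, and give the remaining probability to a word that does not occur in the document. Fine enough rounding changes the logarithm of the sum by an arbitrarily small multiple of $n$. ■

### 5.3 Closed Queueing Networks

Consider a closed multiclass product-form network (Baskett, Chandy, Muntz and Palacios, 1975), in which station $s$ works at rate $c_s(k)>0$ when it holds $k$ customers. Label the customers, and let $a_{s\alpha}$ be the service demand of customer $\alpha$ at station $s$. The normalizing constant, multiplied by the factorials of the class populations, is the sum in (2) with
$$M_s(k)=\frac{k!}{c_s(1)\cdots c_s(k)},\qquad\text{so that}\qquad 1+\varepsilon_s(k)=\frac{k\,c_s(k-1)}{(k-1)\,c_s(k)}.$$
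Condition (3) holds when $c_s(k)$ is nondecreasing and $c_s(k)/k$ is nonincreasing. This includes stations with any number of identical servers.

For such networks, Theorem 8 approximates the normalizing constant in time polynomial in the numbers of customers and stations, for any number of classes. A randomized polynomial-time method for multiclass networks was the goal of Chen and O'Cinneide (1998), who analyzed special cases.

## 6. Conclusion

For continuous CDNs with completely monotone Archimedean generators, one property of the local function decides the worst-case complexity of inference on all graphs. With log-concave frailties, neither cycles nor functions of many arguments are an obstacle, and a Gibbs sampler that uses only local derivatives relaxes in $O(n^2\log n)$ steps. With any other frailty, that sampler can take exponential time, and no efficient approximation scheme exists unless $\mathrm{NP}=\mathrm{RP}$. The dividing line is not the strength of dependence: a nearly independent Gumbel copula is hard, while the sigmoid is tractable.

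### 6.1 Future Work

Our hardness results use data chosen by the reduction. They do not settle the complexity for data drawn from the model, or for functions with a prescribed small number of arguments. The algorithm computes derivatives, and we have not treated the finite differences needed for ordinal variables. Gaussian CDN functions lie outside the Archimedean class. Finally, Example 4 leaves open whether the logarithm in Theorem 7 can be removed.

## Appendix A. Proof of Lemma 9

Suppose that $\Omega$ is an interval and that every $g_{N,\tau}$ is log-concave on it. We show that $\nu$ is log-concave, which is a contradiction.

Since $\Omega$ has at least two points, it contains an interval $[m-d,m+d]$ with $0<d<m$. For $0<\delta<d/2$, put
$$G_\delta(x)=\nu([x-\delta,x+\delta]).$$
This function is positive on the open interval $\Omega+(-\delta,\delta)$, and it vanishes outside the closure of that interval.

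Take $x,y$ in this interval with $|x-y|<d$. Let $v=(x+y)/2$. Since $v>-\delta>-m$, we may set $\tau=1/(m+v)$.

The function $e^{N\ell_\tau}$ is proportional to the density of a gamma variable $T_N$ with shape $N+1$ and rate $N\tau$. For an independent $W\sim\nu$, the function $g_{N,\tau}$ is thus proportional on $(0,\infty)$ to the density of $T_N-W$. Hence
$$W_N=W+(m+v)-T_N$$
has a density that is log-concave on $[v-d,v+d]$. Moreover $T_N\to m+v$ in probability, so $W_N\to W$ in distribution.

For $\delta<\delta'<d/2$, the windows of radius $\delta'$ about $x$, $v$ and $y$ lie in $[v-d,v+d]$. Prékopa's theorem gives
$$\mathbb P[|W_N-v|\le\delta']^2\ge\mathbb P[|W_N-x|\le\delta']\;\mathbb P[|W_N-y|\le\delta'].$$
Choose $\delta'$ so that no endpoint of the three windows is an atom of $\nu$, and let $N\to\infty$. Then let $\delta'\downarrow\delta$ through such values. We obtain
$$G_\delta(v)^2\ge G_\delta(x)\,G_\delta(y).$$

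So $\log G_\delta$ is finite, measurable and locally midpoint concave on $\Omega+(-\delta,\delta)$. It is therefore concave there. Consequently $G_\delta/(2\delta)$ is a log-concave density. It is the density of $W$ plus an independent uniform variable on $[-\delta,\delta]$. Letting $\delta\to0$ exhibits $\nu$ as a weak limit of laws with log-concave densities, so $\nu$ is log-concave. ■
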